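# Sharp Linearization Guarantees for Deep ReLU Networks Trained with Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks are routinely analyzed through their linearization at initialization, known as the neural tangent kernel (NTK) approximation. Tight conditions for its validity are known for models with a Lipschitz Jacobian, and their extension to the ReLU activation was left open. We settle this question at every fixed depth, up to logarithmic factors. After gradient descent has run for time $T$, a ReLU network of width $m$ differs from its linearization on the training set by $\widetilde O(T^2/\sqrt m)$, as long as this quantity is small. No assumption on the spectrum of the kernel is needed, and the rate improves on the $m^{-1/6}$ known for deep ReLU networks. We also prove a matching lower bound with two training points. In the worst case, the approximation therefore lasts for a time $m^{1/4}$ and no longer.

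**Keywords:** Neural tangent kernel, Lazy training, Deep ReLU networks, Overparametrization, Gradient descent

## 1 Introduction

**Problem statement.** Consider a network $f(x;\theta)$ of width $m$, a random initialization $\theta_0$, and data $(x_i,y_i)_{i\le n}$. Write $g(x;\theta)$ for the gradient of $f$ in $\theta$. Gradient descent on the mean square error, with step size $\gamma$, is

$$\theta_{\tau+1}=\theta_\tau-\frac{\gamma}{n}\sum_{i=1}^n\big(f(x_i;\theta_\tau)-y_i\big)\,g(x_i;\theta_\tau). \tag{1}$$

The NTK approximation [10, 11] replaces the network by its first-order expansion at $\theta_0$. With $K_0(x,x')=\langle g(x;\theta_0),g(x';\theta_0)\rangle$, the predictions of this linear model obey

$$\bar f_{\tau+1}(x)=\bar f_\tau(x)-\frac{\gamma}{n}\sum_{i=1}^n K_0(x,x_i)\big(\bar f_\tau(x_i)-y_i\big),\qquad \bar f_0=f(\cdot\,;\theta_0). \tag{2}$$

Many results on optimization, generalization and spectral bias are proved for (2) and then transferred to (1). We ask how large the gap between the two can be for a deep ReLU network after $N$ steps, in terms of the width $m$ and the training time $T=N\gamma$.

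**Literature overview.** For activations with a Lipschitz derivative and a positive definite kernel, Lee et al. [11] proved that the gap is $O(m^{-1/2})$. Huang and Yau [9] showed that the kernel of a smooth network moves by only about $1/m$. Recent extensions to classification [14] and to statistical rates [16] also require smoothness. Building on [6], Boix-Adserà and Littwin [3] obtained tight bounds for general smooth models without any conditioning assumption, which give a gap $O(T/\sqrt m)$ for smooth two-layer networks. They left the extension to ReLU open.

With ReLU, the gradient jumps whenever a neuron switches on or off. If there is a single hidden layer, switches can be counted one neuron at a time, because each preactivation depends on one row of weights. This gives a kernel drift of order $m^{-1/2}$ [8, 15]. With more layers, a preactivation depends on all the weights below it. The available analyses then control the network on a whole ball around $\theta_0$ [1, 2, 5, 12]. To our knowledge, the best resulting rate is $m^{-1/6}$ up to logarithms, both for the kernel [1] and for the linearization error [5], and no matching lower bound along the training trajectory is known.

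**Contributions.** Set $\Lambda=(\log m)^{3/2}$. In Section 3 we prove three results for ReLU networks of any fixed depth, with all layers trained.

- The tangent kernel drifts by $O(\Lambda S/\sqrt m)$ along any sequence of gradient updates whose coefficients have total size $S$. This covers arbitrary losses, minibatches and heavy-ball momentum.
- The gap between (1) and (2) on the training set is $O(\Lambda T^2/\sqrt m)$, however ill-conditioned the kernel is.
- For a suitable pair of training points, the gap is at least of order $\min\{1,\,T^2/(\Lambda\sqrt m)\}$.

The bound $T/\sqrt m$ of the smooth case thus fails for ReLU, and $T^2/\sqrt m$ takes its place.

Our proofs use two known techniques. One is to confine a trajectory by showing that its length is smaller than the radius of a good region, as in [4, 8, 13]. The other is the control of small preactivations and of sparse submatrices of interlayer Jacobians from [1]. The new steps are to measure length in a norm that sees only the largest coordinates of the preactivations, and to exploit the near orthogonality of the gradients of different neurons.

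## 2 Preliminaries

### 2.1 General Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. For $v\in\mathbb R^n$ we put $\|v\|_n^2=\frac1n\sum_i v_i^2$. The same notation applies to a function through its values at $x_1,\dots,x_n$. The letters $C,c$ denote positive constants that depend only on the depth and may change between occurrences. We write $O(\delta)$ for a scalar, vector or matrix of norm at most $C\delta$.

**Definition 2.1.** Let $\phi(z)=\max(z,0)$ act entrywise. The ReLU network with $L\ge1$ hidden layers of width $m$ has weights $W^1\in\mathbb R^{m\times d}$, $W^2,\dots,W^L\in\mathbb R^{m\times m}$ and $W^{L+1}\in\mathbb R^{1\times m}$, whose entries form the vector $\theta$. Starting from $a^0=x$, it computes

$$h^l=W^la^{l-1},\qquad a^l=\sqrt{2/m}\,\phi(h^l),\qquad f(x;\theta)=h^{L+1}.$$

The gradient $g(x;\theta)$ is the output of backpropagation with the convention $\phi'(0)=0$.

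### 2.2 Gradient Paths

Our bound on the kernel uses only one property of the training algorithm.

**Definition 2.2.** Let $\mathcal X$ be a set of inputs. A sequence $\theta_0,\dots,\theta_N$ is a *gradient path* over $\mathcal X$ if each increment $\theta_{\tau+1}-\theta_\tau$ is given as a finite linear combination of vectors $g(x;\theta_\sigma)$ with $x\in\mathcal X$ and $\sigma\le\tau$. Its *mass* is the sum, over all steps, of the absolute values of the coefficients. We denote by $\theta(t)$, $t\in[0,N]$, its piecewise linear interpolation.

The coefficients may depend on $\theta_0$ in any way.

## 3 Linearization Guarantees with Gradient Descent

### 3.1 Main Assumptions

> **A-1.** The depth $L$ is fixed, $d\le m$, and $m$ exceeds a constant depending only on $L$.
>
> **A-2.** The entries of $\theta_0$ are independent standard Gaussians.
>
> **A-3.** $\mathcal X$ is a deterministic subset of the unit sphere of $\mathbb R^d$ that has a $(1/m)$-net of at most $e^{\sqrt m}$ unit vectors.

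A-2 is the usual NTK initialization. A-3 holds for any set of at most $e^{\sqrt m}$ unit vectors, and for the whole sphere when $d\le\sqrt m/\log(2m+1)$. Inputs may be arbitrarily close or repeated.

### 3.2 Upper Bounds

The following theorem is proved in Appendix A.1.

**Theorem 3.1.** *Under A-1 to A-3, there is an event of probability at least $1-e^{-\sqrt m}$ on which the following holds.*

*(i) Let $1\le S\le c\sqrt m/\Lambda$. For every gradient path over $\mathcal X$ of mass at most $S$, all $t,t'\in[0,N]$ and all $x,x'\in\mathcal X$,*

$$\big|\langle g(x;\theta(t)),g(x';\theta(t'))\rangle-K_0(x,x')\big|\le C\,\frac{\Lambda S}{\sqrt m}. \tag{3}$$

*(ii) Take any data set with inputs in $\mathcal X$. Let $\mathbf K=\frac1n(K_0(x_i,x_j))_{i,j}$, let $\lambda\ge0$ be its smallest eigenvalue, and assume $\gamma\|\mathbf K\|\le1$. With $1/0=\infty$, set*

$$\rho=\max\{1,\|f(\cdot\,;\theta_0)-y\|_n\},\qquad T_*=\max\{1,\min\{T,1/\lambda\}\}.$$

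*If $\rho\,\Lambda T_*^2\le c\sqrt m$, then the iterates of (1) and (2) satisfy, for all $\tau\le N$,*

$$\|f(\cdot\,;\theta_\tau)-\bar f_\tau\|_n\le C\rho^2\,\frac{\Lambda T_*^2}{\sqrt m}, \tag{4}$$

$$\sup_{x\in\mathcal X}|f(x;\theta_\tau)-\bar f_\tau(x)|\le C\rho^2\,\frac{\Lambda T_*^{5/2}}{\sqrt m}. \tag{5}$$

### 3.3 Discussion and Consequences

The conditions in (ii) are mild. On the event of the theorem $\|\mathbf K\|\le C$, so the step size can be a constant. If $|y_i|\le1$, then $\mathbb E\rho^2\le3$. The constants do not depend on $n$ or $d$.

With no information on $\lambda$, bound (4) shows that the approximation is valid whenever $T=o(m^{1/4}/\sqrt\Lambda)$. If $\lambda$ is bounded away from zero, then $T_*$ is bounded, and the kernel drift and the prediction gap are $O(\Lambda/\sqrt m)$ for all time. Up to the factor $\Lambda$, this extends the rates of [11] for kernels and predictions to deep ReLU networks.

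Claim (i) is not tied to the square loss. For a $1$-Lipschitz loss such as the logistic loss, gradient descent and its minibatch version have mass at most $T$. Heavy-ball momentum with parameter $\beta$ has mass at most $T/(1-\beta)$.

The exponent $1/2$ arises as follows. Measure a change of the preactivations by the Euclidean norm of its $s$ largest entries, and put $\varepsilon=\sqrt{s\log m/m}$. Switching more than $s$ neurons requires a change of order $R\asymp s^{3/2}/m$. Until that happens, the preactivations travel a length of at most $C\varepsilon S$. This is less than $R$ for $s\asymp S\sqrt{m\log m}$, whereas the analysis on a ball of constant radius allows about $m^{2/3}$ switches. The switches move each gradient by $O(\varepsilon)$, in a direction nearly orthogonal to all initial gradients. The kernel therefore moves by only $O(\varepsilon^2)$.

### 3.4 A Matching Lower Bound for Two Training Points

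We now show that (4) has the right dependence on both $T$ and $m$, at every depth. The proof is in Appendix A.2.

**Theorem 3.2.** *Assume A-1 and A-2, with $d\ge2$. Let $\gamma\le c$ and $T=N\gamma\ge(\log m)^3$. There are two deterministic unit vectors $x_\pm$, with labels $y_\pm=\pm1$, such that with probability at least $1-C/\sqrt m$,*

$$\max_{\tau\le N}\|f(\cdot\,;\theta_\tau)-\bar f_\tau\|_n\ \ge\ c\,\min\Big\{1,\frac{T^2}{\Lambda\sqrt m}\Big\}. \tag{6}$$

In particular, the gap can be of constant size by time $m^{1/4}\sqrt\Lambda$.

The two inputs are close, and the linear model separates them using the few neurons that are active on only one of them. In the true network, training can push these neurons to the same side of both inputs, and the proof shows that too few others are recruited to compensate.

The bounds (4) and (6) differ by a factor $(\log m)^3$. The lower bound is a worst-case statement, since the inputs depend on $m$ and $T$. We do not claim that the exponent $5/2$ in (5) is sharp.

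## 4 Conclusion and Future Work

Up to logarithms, the worst-case training-set error of the NTK approximation for ReLU networks of fixed depth is $T^2/\sqrt m$, and its time of validity is $m^{1/4}$. The rate $m^{-1/2}$ also holds for the kernel and for predictions outside the training set. It remains to remove the logarithmic gap, to find the right power of $T$ at test points, and to determine how the constants depend on the depth.

## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[2] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[3] E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

[4] N. Buskulic, J. Fadili, Y. Quéau. Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395, 2024.

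[5] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.

[6] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[7] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[8] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[9] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[10] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[11] J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

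[12] Y. Li, Z. Yu, G. Chen, Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. arXiv:2305.02657, 2023.

[13] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.

[14] J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606, 2026.

[15] Z. Song, X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.

[16] J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

We set up a matrix form of backpropagation and then prove three lemmas.

Stack the preactivations into $h=(h^1,\dots,h^{L+1})\in\mathbb R^{Lm+1}$. We call its indices *neurons*. The last one, $o$, is the output, and the others are *hidden*. For sets $F,F'$ of neurons, $M_F$ denotes the rows of $M$ in $F$, and $M_{F,F'}$ the corresponding submatrix. Put

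$$\|v\|_{(s)}=\max\{\|v_F\|:\ F\text{ is a set of at most }s\text{ hidden neurons}\}.$$

We use three linear maps.

- $A=A(\theta)$ has $(l,l-1)$ block $A^l=\sqrt{2/m}\,W^l$ for $2\le l\le L+1$, and is zero elsewhere.
- $D=D(x,\theta)$ is the diagonal matrix of *gates* $\mathbf 1\{h_j>0\}$ for hidden $j$, with $D_{oo}=0$. Its blocks are $D^l$.
- $P=P(x,\theta)$ sends a parameter direction $(Z^l)_{l\le L+1}$ to $(Z^la^{l-1})_{l\le L+1}$.

If $\iota$ embeds $\mathbb R^m$ as the first block, then $h=\iota W^1x+A\phi(h)$. Define

$$H=(I-AD)^{-1}P=\sum_{i=0}^{L}(AD)^iP,\qquad\text{so that}\qquad H=P+ADH. \tag{7}$$

Row $o$ of $H$ is $g^\top$. For a Lipschitz scalar function $v$, one has $(\phi\circ v)'=\mathbf 1\{v>0\}v'$ almost everywhere. By induction on the layers, along any piecewise linear path,

$$\frac{d}{dt}h(x;\theta(t))=H(x,\theta(t))\,\dot\theta(t)\quad\text{for almost every }t. \tag{8}$$

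**Lemma A.1.** *Suppose $\|W_0^l\|\le3\sqrt m$ for all $l$. Let $\|x\|,\|x'\|\le1$, let $\theta,\theta'$ be within distance $\sqrt m$ of $\theta_0$, and put $\delta=\|x-x'\|+\|\theta-\theta'\|/\sqrt m$. With primes denoting evaluation at $(x',\theta')$,*

$$\|A\|+\|P\|+\|H\|\le C,\qquad \|A-A'\|+\|P-P'\|\le C\delta,\qquad \|h-h'\|\le C\sqrt m\,\delta.$$

*Proof.* All weight matrices have norm at most $4\sqrt m$, which gives the bound on $\|A\|$ and $\|a^l\|\le4\sqrt2\,\|a^{l-1}\|$. Also $\|A-A'\|\le\sqrt2\,\delta$, and

$$\|a^l-a'^l\|\le\sqrt{2/m}\,\|h^l-h'^l\|\le4\sqrt2\,\|a^{l-1}-a'^{l-1}\|+\sqrt2\,\delta\,\|a'^{l-1}\|.$$

The claims follow by induction on $l$, using $\|P\|=\max_{l\le L}\|a^l\|$, $\|P-P'\|=\max_{l\le L}\|a^l-a'^l\|$ and (7). ∎

Fix a deterministic set $\mathcal N$ of at most $e^{\sqrt m}$ *reference inputs*, with norms in $[1/2,1]$. For $\hat x\in\mathcal N$, a hat denotes evaluation at $(\hat x,\theta_0)$. Write

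$$A_0=A(\theta_0),\qquad U(D)=(I-A_0D)^{-1},\qquad \hat U=U(\hat D),\qquad \hat B=\hat UA_0.$$

The $(l,l')$ block of $\hat B$ vanishes for $l\le l'$. For $l>l'$ it equals

$$A_0^l\,\hat D^{l-1}A_0^{l-1}\cdots\hat D^{l'+1}A_0^{l'+1}. \tag{9}$$

An integer $s$ is *admissible* if it is even and $2\sqrt m\le s\le m/\log m$. For such $s$ we set

$$\varepsilon=\sqrt{\frac{s\log m}{m}}\le1,\qquad R=c_0\frac{s^{3/2}}{m}=c_0\frac{\varepsilon^3\sqrt m}{\Lambda}, \tag{10}$$

where the constant $c_0=c_0(L)>0$ is chosen in the next proof.

**Lemma A.2.** *With probability at least $1-e^{-\sqrt m}$, we have $\|W_0^l\|\le3\sqrt m$ for all $l$, and the following holds for all $\hat x,\hat x'\in\mathcal N$, all admissible $s$, and all sets $F,F'$ of at most $s$ neurons.*

*(i) $\|\hat g\|\ge c$.*

*(ii) If $\|v\|_{(s)}\le R$, then $|v_j|\ge|\hat h_j|$ for at most $s$ hidden neurons $j$.*

*(iii) $\|\hat B_{F,F'}\|\le C\varepsilon$.*

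*(iv) If $F\cap F'=\emptyset$, then $\|\hat H_F(\hat H'_{F'})^\top\|\le C\varepsilon$.*

*Proof.* A $p\times q$ standard Gaussian matrix $G$ satisfies [7, Theorem II.13]

$$\mathbb P\big(\|G\|>\sqrt p+\sqrt q+t\big)\le e^{-t^2/2}. \tag{11}$$

This bounds all the $\|W_0^l\|$, except with probability $(L+1)e^{-m/2}$.

(i) Let $W$ be standard Gaussian with $m$ rows $w_j$, and fix vectors $a\neq0$ and $v$. By the symmetry $w_j\mapsto-w_j$, the variable $\mathbf 1\{\langle w_j,a\rangle>0\}\langle w_j,v\rangle^2$ has the law of $\|v\|^2\phi(\xi)^2$, where $\xi$ is a standard Gaussian. The Chernoff bound gives

$$\frac2m\sum_j\mathbf 1\{\langle w_j,a\rangle>0\}\langle w_j,v\rangle^2\ge\frac{\|v\|^2}{2}\quad\text{with probability at least }1-e^{-cm}. \tag{12}$$

Apply this layer by layer with $v=a=\hat a^{l-1}$. Except with probability $Le^{\sqrt m-cm}$, we get $\|\hat a^l\|^2\ge2^{-L-2}$ for all $l\le L$ and all $\hat x$. The $W^{L+1}$ block of $\hat g$ is $\hat a^L$, so (i) follows.

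(ii) Condition on the layers below $l$, and suppose $\|\hat a^{l-1}\|^2\ge2^{-L-2}$. The entries of $\hat h^l$ are independent Gaussians, and each satisfies $|\hat h_j|\le2c_0s/m$ with probability at most $Cc_0s/m$. More than $s/(2L)$ of them do so with probability at most $(2eLCc_0)^{s/(2L)}$. Choose $c_0$ to make this at most $e^{-2s}$.

Take a union bound over $l$, $\hat x$ and $s$. Except with an additional probability $Ce^{-3\sqrt m}$, at most $s/2$ hidden neurons have $|\hat h_j|\le2c_0s/m$. If $|v_j|\ge|\hat h_j|$ held for more than $s$ hidden neurons, then $s/2$ of them would have $|v_j|>2c_0s/m$. This would give $\|v\|_{(s)}>R$.

(iii) and (iv). Splitting into blocks costs a factor depending only on $L$. We may thus assume that $F$ lies in a layer $l$ and $F'$ in a layer $l'$. We claim that each of the two matrices is either zero or of the form

$$\sqrt{2/m}\,(W_0^l)_F\,M, \tag{13}$$

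where $M$ has at most $s$ columns and is independent of $(W_0^l)_F$.

For (iii) this is read from (9). For (iv), assume $l\ge l'$ after transposing. The matrix $\hat H'_{F'}$ depends only on the layers below $l'$ and on the rows $F'$ of $W_0^{l'}$. It is also supported on the columns indexed by these same parameters. As $F\cap F'=\emptyset$, it is independent of $(W_0^l)_F$, and $\hat P_F(\hat H'_{F'})^\top=0$. By (7), the product in (iv) is zero if $l=1$. Otherwise it has the form (13) with $M=\hat D^{l-1}\hat H^{l-1}(\hat H'_{F'})^\top$, where $\hat H^{l-1}$ denotes the rows of layer $l-1$.

Given $M$, the restriction of $(W_0^l)_F$ to the range of $M$ is a standard Gaussian matrix of size at most $s\times s$. By (11) with $t=4\sqrt{s\log m}$, the norm of (13) is at most $C\varepsilon\|M\|$, except with probability $m^{-8s}$. For each $s$ there are at most $(L+1)^2(m+1)^{2s}e^{2\sqrt m}\le m^{3s}$ choices of $(F,F',\hat x,\hat x')$. Finally, $\|M\|\le C$ when $\|W_0^l\|\le3\sqrt m$ for all $l$. For large $m$, all the failure probabilities sum to less than $e^{-\sqrt m}$. ∎

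From now on we work on the event of Lemma A.2. Given an admissible $s$, we say that $(x,\theta)$ is *regular with reference $\hat x$* if

$$\|x\|\le1,\qquad \|x-\hat x\|+\|\theta-\theta_0\|/\sqrt m\le\varepsilon^2,$$

and $D(x,\theta)$ agrees with $\hat D$ outside a set $V$ of at most $s$ hidden neurons. A gate can differ from its reference only if $|h_j-\hat h_j|\ge|\hat h_j|$. By Lemma A.2(ii), the condition on the gates therefore holds whenever $\|h-\hat h\|_{(s)}\le R$.

**Lemma A.3.** *Let $F$ be a set of at most $s$ neurons.*

*(i) Let $\widetilde D$ be diagonal with entries in $[0,1]$, and equal to $\hat D$ outside a set $V$ of at most $s$ hidden neurons. Then $U(\widetilde D)_F=\hat U_F+\Gamma\hat U_V$ for a matrix $\Gamma=O(\varepsilon)$.*

*(ii) If $(x,\theta)$ is regular with reference $\hat x$ and set $V$, then*

$$H_F=\hat H_F+O(\varepsilon),\qquad g=\hat g+\hat H_V^\top b+O(\varepsilon^2)\quad\text{for some }b=O(\varepsilon). \tag{14}$$

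*(iii) If moreover $(x',\theta')$ is regular with reference $\hat x'$, and $F$ contains only hidden neurons, then*

$$H_F\,g'=O(\varepsilon),\qquad \langle g,g'\rangle=\langle\hat g,\hat g'\rangle+O(\varepsilon^2). \tag{15}$$

*Proof.* (i) Let $Q=\widetilde D-\hat D$. Then $I-A_0\widetilde D=(I-A_0\hat D)(I-\hat BQ)$. Since $\hat BQ$ is strictly block lower triangular, $U(\widetilde D)=\sum_{i=0}^L(\hat BQ)^i\hat U$. The matrix $Q$ is supported on $V$, so the identity holds with

$$\Gamma=\sum_{i=1}^{L}\hat B_{F,V}Q_{V,V}\big(\hat B_{V,V}Q_{V,V}\big)^{i-1}.$$

Lemma A.2(iii), $\|Q\|\le1$ and $\varepsilon\le1$ give $\Gamma=O(\varepsilon)$.

(ii) By (7) and Lemma A.1, $H=U(D)\hat P+O(\varepsilon^2)$. Claim (i) then gives $H_F=\hat H_F+\Gamma\hat H_V+O(\varepsilon^2)$. This implies the first relation, and the case $F=\{o\}$ is the second.

(iii) By (14), $H_Fg'=\hat H_F\hat g'+O(\varepsilon)$. Lemma A.2(iv) with $F'=\{o\}$ bounds $\hat H_F\hat g'$ by $C\varepsilon$. For the second relation, expand both gradients using (14). The cross term $b^\top\hat H_V\hat g'$ is $O(\varepsilon^2)$ by Lemma A.2(iv), and so is the symmetric one. The remaining correction terms are $O(\varepsilon^2)$ by their norms. ∎

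**Proof of Theorem 3.1.** Let $\mathcal N$ be the net of A-3. Assign to each $x\in\mathcal X$ a reference $\hat x$ with $\|x-\hat x\|\le1/m$.

(i) Let $C_1\ge2$ be a large constant, and let $s$ be the smallest even integer with $s\ge C_1S\sqrt{m\log m}$. Then

$$C_1\Lambda S/\sqrt m\le\varepsilon^2\le2C_1\Lambda S/\sqrt m,$$

and $s$ is admissible if the constant $c$ in the statement is small enough.

By Lemma A.1, gradients have norm at most $C$ within distance $\sqrt m$ of $\theta_0$. Induction on the steps gives $\|\theta(t)-\theta_0\|\le CS\le\sqrt m$ for all $t$. Hence $\|x-\hat x\|+\|\theta(t)-\theta_0\|/\sqrt m\le\varepsilon^2$ for large $C_1$.

It remains to count the switched gates. Define

$$\Phi(t)=\sup_{x\in\mathcal X}\|h(x;\theta(t))-h(\hat x;\theta_0)\|_{(s)}.$$

By Lemma A.1, $\Phi$ is continuous and $\Phi(0)\le C/\sqrt m$. As $R\ge c_0m^{-1/4}$, we have $\Phi(0)\le R/4$.

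Suppose that $\Phi$ reaches $R$ for the first time at $t^*$. Then $(x,\theta(t))$ is regular for all $x\in\mathcal X$ and $t\le t^*$. For almost every such $t$, the velocity $\dot\theta(t)$ is a combination of gradients at regular pairs. We integrate (8), use the first relation of (15), and sum the absolute values of the coefficients to obtain

$$\Phi(t^*)\le\Phi(0)+C\varepsilon S.$$

By (10), $R\ge c_0C_1\varepsilon S$. For large $C_1$ we get $\Phi(t^*)\le3R/4$, a contradiction.

So all pairs $(x,\theta(t))$ are regular. Apply the second relation of (15) at times $(t,t')$ and at times $(0,0)$, and subtract. This proves (3).

(ii) Let $r_\tau=(f(x_i;\theta_\tau)-y_i)_{i\le n}$. Step $\tau$ of (1) contributes at most $\gamma\|r_\tau\|_n$ to the mass. Set $S=2\rho T_*$, and let $\omega$ be the right-hand side of (3). For small $c$, the hypothesis allows us to apply (i) with this $S$ and ensures $\omega T_*\le1/2$.

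We show by induction that $\gamma\sum_{i<\tau}\|r_i\|_n\le S$ for all $\tau\le N$. If this holds for $\tau$, then (8) and (3) give, for $i<\tau$ and $x\in\mathcal X$,

$$f(x;\theta_{i+1})=f(x;\theta_i)-\frac\gamma n\sum_jK_0(x,x_j)\,r_{i,j}+\gamma E_i(x),\qquad |E_i(x)|\le\omega\|r_i\|_n. \tag{16}$$

Since $\|I-\gamma\mathbf K\|=1-\gamma\lambda$, it follows that $\|r_i\|_n\le(1-\gamma\lambda+\gamma\omega)^i\rho$ for $i\le\tau$. For $\tau<N$ there are two cases.

- If $T\le1/\lambda$, then $\omega T\le1/2$. Thus $\|r_i\|_n\le2\rho$ and $\gamma\sum_{i\le\tau}\|r_i\|_n\le2\rho T\le S$.
- If $T>1/\lambda$, then $\omega\le\lambda/2$, and the same sum is at most $2\rho/\lambda\le S$.

This closes the induction, so (16) holds for all $i<N$.

Let $q_\tau$ be the vector of values of $f(\cdot\,;\theta_\tau)-\bar f_\tau$ on the training set, and view $E_i$ as a vector in the same way. Subtracting (2) from (16) gives

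$$q_\tau=\gamma\sum_{i<\tau}(I-\gamma\mathbf K)^{\tau-1-i}E_i.$$

Hence $\|q_\tau\|_n\le\omega S$, which is (4).

For a general $x\in\mathcal X$, put $v=\gamma\sum_{i<\tau}q_i$. The same subtraction gives

$$f(x;\theta_\tau)-\bar f_\tau(x)=\gamma\sum_{i<\tau}E_i(x)-\Big\langle g(x;\theta_0),\frac1n\sum_jv_j\,g(x_j;\theta_0)\Big\rangle.$$

The first term is at most $\omega S$ in absolute value, and the second is at most $C\|\mathbf K^{1/2}v\|_n$. Now

$$v=\gamma\sum_{i<\tau}p_{\tau-1-i}(\mathbf K)E_i,\qquad p_k(z)=\gamma\sum_{j<k}(1-\gamma z)^j.$$

On the spectrum of $\mathbf K$ we have $0\le p_k(z)\le\min\{T,1/z\}$, and so $\sqrt z\,p_k(z)\le\sqrt{T_*}$. Therefore $\|\mathbf K^{1/2}v\|_n\le\sqrt{T_*}\,\omega S$, which proves (5). ∎

### A.2 Proof of Theorem 3.2

The left-hand side of (6) is nondecreasing in $N$. By reducing $N$ if necessary, we may assume

$$(\log m)^3\le T\le2m^{1/4}\sqrt\Lambda.$$

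Let $\eta\in(0,1/3)$ be a small constant depending only on $L$. The constants $C$, $c_0$, $c_1$ below do not depend on $\eta$. The notation $o(\cdot)$ refers to $m\to\infty$ with $\eta$ fixed, uniformly in $T$, $\gamma$ and $d$.

Let $s$ be the smallest even integer with $s\ge\eta T\sqrt m/\log m$, which is admissible for large $m$. Set $\vartheta=\eta\varepsilon^2/\Lambda$. Then

$$\eta T\le\varepsilon^2\sqrt m\le2\eta T,\qquad \frac{\eta^2T^2}{\Lambda\sqrt m}\le T\vartheta\le1,\qquad R=\frac{c_0}{\eta}\,\vartheta\varepsilon\sqrt m\ge\frac{c_0\eta\,\varepsilon T}{\Lambda}. \tag{17}$$

Since $\varepsilon\Lambda=o(1)$ and $T\ge(\log m)^3$, we also have

$$Z:=\sqrt{\log m}+\varepsilon T=o(T/\Lambda). \tag{18}$$

With $e_1,e_2$ the first two basis vectors, take

$$\hat x=\sqrt{1-\vartheta^2}\,e_1,\qquad x_\pm=\hat x\pm\vartheta e_2,\qquad \mathcal N=\{\hat x\}.$$

Write $f_\pm$ and $g_\pm$ for the outputs and gradients at $x_\pm$, and put

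$$\mu=\frac{f_++f_-}2,\qquad \Delta=\frac{f_+-f_-}2,\qquad g^\mu=\frac{g_++g_-}2,\qquad g^\Delta=\frac{g_+-g_-}2.$$

In these variables, (1) reads

$$\theta_{\tau+1}=\theta_\tau-\gamma\big(\mu_\tau g^\mu_\tau+(\Delta_\tau-1)g^\Delta_\tau\big). \tag{19}$$

We will show that $|\Delta|$ reaches order $T\vartheta$ for the linear model and stays much smaller for the network.

**Step 1: the initialization.** Let $w=W_0^1e_2$ and $\zeta=\hat U\iota w$. We claim that, with probability at least $1-C/\sqrt m$, the event of Lemma A.2 holds together with

$$\|\zeta\|_\infty+|\mu_0|\le C\sqrt{\log m},\qquad \|g^\Delta_0\|^2\ge c_1\vartheta, \tag{20}$$

for a constant $c_1\in(0,1]$.

The matrix $\hat U$ depends on $W_0^1$ only through its first column, so it is independent of $w$. Given $\hat U$, each $\zeta_j$ is a centered Gaussian of variance at most $\|\hat U\|^2$. Likewise, given the hidden layers, $f(x_\pm;\theta_0)$ is a centered Gaussian of variance $\|a^L(x_\pm)\|^2$. These variances are at most $C$ on the event of Lemma A.2. The first bound in (20) follows from Gaussian tails, except with probability $1/m$.

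For the second bound, let $J$ be the set of first-layer neurons with $h_j(x_+;\theta_0)>0\ge h_j(x_-;\theta_0)$. Its size is binomial with mean $m\arcsin(\vartheta)/\pi\ge m\vartheta/\pi$. Since $m\vartheta\ge\sqrt m$ for large $m$, we have $|J|\ge m\vartheta/4$ except with probability $e^{-c\sqrt m}$.

Let $M$ consist of the columns $J$ of $D^LA_0^L\cdots D^2A_0^2$, with gates evaluated at $(x_+,\theta_0)$. For $L=1$ this product is the identity. For $j\in J$, row $j$ of the $W^1$ block of $g_-$ vanishes, while that of $g_+$ equals $\sqrt{2/m}\,(W_0^{L+1}M)_j\,x_+^\top$. Thus

$$4\|g_0^\Delta\|^2\ge\frac2m\|W_0^{L+1}M\|^2.$$

Apply (12) layer by layer to each column. Except with probability $Cme^{-cm}$, the Frobenius norm satisfies $\|M\|_{\mathrm F}^2\ge2^{-L}|J|$. Given $M$, the variable $\|W_0^{L+1}M\|^2$ has mean $\|M\|_{\mathrm F}^2$ and variance at most $2\|M\|^2\|M\|_{\mathrm F}^2$. Since $\|M\|\le C$ when the hidden weight matrices have norm at most $3\sqrt m$, Chebyshev's inequality shows that this variable exceeds half its mean, except with probability $C/(m\vartheta)\le C/\sqrt m$. This proves the claim. The rest of the proof is deterministic.

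**Step 2: dependence on the input.** Let $\|\theta-\theta_0\|\le\varepsilon^2\sqrt m$ and $|z|,|z'|\le\vartheta$. Put $h=h(\hat x+ze_2;\theta)$ and $h'=h(\hat x+z'e_2;\theta)$. Suppose that the gates of both agree with $\hat D$ outside a common set $V$ of at most $s$ hidden neurons.

On the hidden neurons we can write $\phi(h)-\phi(h')=\widetilde D(h-h')$, where $\widetilde D$ is diagonal, has entries in $[0,1]$, and equals $\hat D$ outside $V$. Using $\|w\|\le3\sqrt m$ and Lemma A.1, we get

$$h-h'=(z-z')(I-A\widetilde D)^{-1}\iota W^1e_2=(z-z')\big(U(\widetilde D)\iota w+O(\|\theta-\theta_0\|)\big).$$

For $|F|\le s$, Lemma A.3(i) gives $(U(\widetilde D)\iota w)_F=\zeta_F+\Gamma\zeta_V$. By (20) and $\sqrt{s\log m}=\varepsilon\sqrt m$,

$$\|(h-h')_F\|\le C|z-z'|\big(\sqrt{|F|\log m}+\varepsilon^2\sqrt m\big). \tag{21}$$

First take $\theta=\theta_0$ and $z'=0$. Whenever $\|h-\hat h\|_{(s)}\le R$, the hypothesis on the gates holds. Then (21) and (17) improve the bound to $C\vartheta\varepsilon\sqrt m\le R/8$, provided $\eta$ is small. By continuity in $z$, starting from $z=0$,

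$$\|h(x_\pm;\theta_0)-\hat h\|_{(s)}\le R/8. \tag{22}$$

Next take $z=-z'=\vartheta$ and $F=\{o\}$. For large $m$ we have $\sqrt{\log m}\le\eta T$. So, for small $\eta$, every $\theta$ that meets the hypotheses of this step satisfies

$$|\Delta(\theta)|\le C\eta T\vartheta\le c_1T\vartheta/16. \tag{23}$$

**Step 3: few neurons ever switch.** For a hidden neuron $j$, define

$$u_j(t)=\min\Big\{|\hat h_j|,\ \max_{\pm}\max_{t'\le t}|h_j(x_\pm;\theta(t'))-\hat h_j|\Big\},\qquad V(t)=\{j:\ u_j(t)=|\hat h_j|\}.$$

The functions $u_j$ are continuous and the sets $V(t)$ increase with $t$. Outside $V(t)$, the gates at both inputs agree with $\hat D$ up to time $t$. By (22), $\|u(0)\|_{(s)}\le R/4$.

Let $t^*\in[0,N]$ be the largest time such that

$$\|u(t)\|_{(s)}\le R\quad\text{and}\quad\|\theta(t)-\theta_0\|\le\varepsilon^2\sqrt m/2\qquad\text{for all }t\le t^*. \tag{24}$$

For $t\le t^*$, Lemma A.2(ii) gives $|V(t)|\le s$. Since $\vartheta\le\varepsilon^2/2$, both pairs $(x_\pm,\theta(t))$ are regular with reference $\hat x$ and set $V(t)$. Moreover (23) applies, and in particular $|\Delta-1|\le2$.

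By (15), all inner products between gradients at these pairs equal $\|\hat g\|^2+O(\varepsilon^2)$. So (8) and (19) give, whenever $\tau+1\le t^*$,

$$\mu_{\tau+1}=\big(1-\gamma(\|\hat g\|^2+O(\varepsilon^2))\big)\mu_\tau+\gamma\,O(\varepsilon^2). \tag{25}$$

Since $c\le\|\hat g\|\le C$ and $\gamma$ is small, $|\mu_{\tau+1}|\le(1-c\gamma)|\mu_\tau|+C\gamma\varepsilon^2$. With (20), this yields

$$\gamma\sum_{\tau\le t^*,\ \tau<N}|\mu_\tau|\le C\big(\sqrt{\log m}+\varepsilon^2T\big)\le CZ. \tag{26}$$

In the expansion (14), the term $\hat g$ cancels between $g_+$ and $g_-$. Thus, for $\tau\le t^*$,

$$g^\Delta_\tau=\hat H_{V(\tau)}^\top b+O(\varepsilon^2),\qquad b=O(\varepsilon). \tag{27}$$

In particular $g_\tau^\Delta=O(\varepsilon)$. By (19) and (26), and then (18) and (17),

$$\|\theta(t^*)-\theta_0\|\le CZ=o(\varepsilon^2\sqrt m).$$

Now fix a set $F$ of at most $s$ hidden neurons, and put $F(t)=F\setminus V(t)$. The function $u_j$ stops growing once $j$ enters $V(t)$. Hence, by (8) and Minkowski's inequality,

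$$\|u_F(t^*)\|\le\|u_F(0)\|+\sum_\pm\int_0^{t^*}\big\|H_{F(t)}(x_\pm,\theta(t))\,\dot\theta(t)\big\|\,dt.$$

Let $t\in(\tau,\tau+1)$ with $t\le t^*$. By (15), $H_{F(t)}g^\mu_\tau=O(\varepsilon)$. The set $F(t)$ is disjoint from $V(\tau)$, so (14), (27) and Lemma A.2(iv) give the stronger bound

$$H_{F(t)}\,g^\Delta_\tau=\hat H_{F(t)}\hat H_{V(\tau)}^\top b+O(\varepsilon^2)=O(\varepsilon^2).$$

The integrand is therefore at most $C\gamma(\varepsilon|\mu_\tau|+\varepsilon^2)$. Taking the maximum over $F$ and using (26), (18) and (17),

$$\|u(t^*)\|_{(s)}\le R/4+C\varepsilon Z=R/4+o(R).$$

For large $m$, both inequalities in (24) are strict at $t^*$. By continuity $t^*=N$, and so (23) holds at every iterate.

**Step 4: the linear model.** Define $\bar\mu_\tau$ and $\bar\Delta_\tau$ from $\bar f_\tau$ in the same way. Put $\kappa=\langle g_0^\mu,g_0^\Delta\rangle$. By (15), $\kappa=O(\varepsilon^2)$ and $\|g^\mu_0\|^2=\|\hat g\|^2+O(\varepsilon^2)$. Recursion (2) becomes

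$$\bar\mu_{\tau+1}=(1-\gamma\|g_0^\mu\|^2)\bar\mu_\tau+\gamma\kappa(1-\bar\Delta_\tau),$$

$$\bar\Delta_{\tau+1}=\bar\Delta_\tau+\gamma\|g^\Delta_0\|^2(1-\bar\Delta_\tau)-\gamma\kappa\bar\mu_\tau.$$

Suppose that $|\bar\Delta_\tau|\le c_1T\vartheta/8$ for all $\tau\le N$. Then $1-\bar\Delta_\tau\in[1/2,2]$. The first recursion has the form (25), so $\gamma\sum_{\tau<N}|\bar\mu_\tau|\le CZ$. We sum the second recursion and use (20), $\varepsilon^2=\Lambda\vartheta/\eta$ and (18):

$$\bar\Delta_N-\bar\Delta_0\ge\frac{c_1T\vartheta}2-C\varepsilon^2Z=\Big(\frac{c_1}2-o(1)\Big)T\vartheta.$$

For large $m$ this exceeds $c_1T\vartheta/4$, a contradiction.

Hence $|\bar\Delta_\tau|>c_1T\vartheta/8$ for some $\tau\le N$. At that iterate, (23) and (17) give

$$\|f(\cdot\,;\theta_\tau)-\bar f_\tau\|_n\ge|\Delta_\tau-\bar\Delta_\tau|\ge\frac{c_1T\vartheta}{16}\ge\frac{c_1\eta^2}{16}\,\frac{T^2}{\Lambda\sqrt m},$$

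which proves (6). ∎
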